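# Correlated noise, lattice tilings, and the limits of sum-up rounding in optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Anitescu proved that the integrality gap of Bayesian A- and D-optimal sensor placement vanishes under mesh refinement when measurement errors are independent. We determine how far this extends to stationary errors that are correlated over a fixed number of mesh cells. We work on a cube, with a fixed sensor fraction $r$, a continuous kernel whose rows are almost all nonzero, a positive noise spectral density, and the standard convex (virtual noise) relaxation.

The gap always has a limit, which is zero if the spectral density is smallest at frequency zero. Otherwise the limit is zero exactly when the uniform sensor density solves the limiting relaxed problem and the correlated part of the covariance tiles the lattice by translations with density $r$. Only finitely many tiling densities exist, and at any other $r$ no rounding procedure closes the gap. At such $r$, for Lipschitz kernels with no zero row, correlations of size $\epsilon$ leave a gap of order at least $\epsilon^2$, and this exponent is sharp.

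For the constant kernel and rational data, known tiling theorems then imply that vanishing of the gap is decidable in one and two dimensions and undecidable in every higher dimension. For the same kernel we construct arbitrarily weak planar correlations that force all asymptotically optimal designs to be locally aperiodic.

**Keywords** Optimal experimental design · Sum-up rounding · Integrality gap · Correlated noise · Translational tiling

**Mathematics Subject Classification** 62K05 · 90C10 · 52C22

## 1 Introduction

Sensor placement is a basic problem in the design of experiments (DOE). A limited number of sites must be chosen so that the data collected there determine an unknown parameter as well as possible. The usual approach is to solve a convex relaxation of this integer program and round the solution. The relaxed value certifies the quality of the design, provided that the integrality gap is small.

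Yu and Anitescu [17] studied this gap for discretized integral equations, with sensors at a fixed fraction of the mesh points. They extended *sum-up rounding* (SUR) [15] to several dimensions and proved that it closes the gap as the mesh is refined, for both the A- and the D-criterion. Later work gave a fast solver for the same relaxation [18] and convergence rates for related rounding problems in optimal control [9]. The estimation framework of [17] starts with a general noise covariance, but the analysis requires independent errors. Our aim is to find out exactly how much of the conclusion survives without that hypothesis.

For correlated errors, convex relaxations were given by Liu et al. [10] and by Pázman, Hainy, and Müller [12]. These were shown to be equivalent in [8], and for independent errors they reduce to the relaxation in [17]. These papers treat a fixed finite set of sites and examine the tightness of the bound numerically. We let the number of sites grow while the correlation range stays fixed in mesh cells. This describes crosstalk in a detector array, or a survey region much larger than the correlation length. The scaling goes back to Bickel and Herzberg [4], who studied ordinary least squares in one dimension. We know of no earlier determination of the limiting integrality gap in this regime.

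Our results are as follows. First, we compute the limits of the integer and relaxed problems (Theorem 1) and characterize when they agree (Theorem 2). In particular, if the correlations between distinct sites are nonnegative and not all zero, the limiting gap is positive at all but finitely many sensor fractions, for every admissible kernel. Theorem 3 gives a sharp lower bound for weak correlations and Lipschitz kernels with no zero row. Second, the approximation property of line-by-line SUR proved in [17] holds at all sensor fractions only for independent errors (Theorem 4). Third, already for the constant kernel, vanishing of the gap is undecidable in three dimensions (Corollary 1), and optimal designs in the plane can be forced to be aperiodic (Theorem 5). The last obstruction does not depend on the relaxation.

Several tools come from elsewhere. The proof of Theorem 1 follows the usual scheme for continuum limits of lattice systems, as in [1]. Lemma 2 is analogous to the Delsarte–Hoffman eigenvalue bound and its equality case. Encoding Wang tiles in ground states is an old idea in statistical mechanics [13]; here it must be done with one binary variable per site and a stationary covariance. Corollary 1 rests on tiling theorems of Greenfeld and Tao [7] and of Demaine and Langerman [5].

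Section 2 sets up the design problems. Section 3 studies the information carried by an infinite sensor pattern, and Sect. 4 determines the limiting gap. Section 5 contains the examples, and Sect. 6 discusses limitations. Appendix A extends the lower bounds to every diagonal splitting of the covariance.

## 2 Estimation framework

We use the setting of [17], changing only the noise.

### 2.1 Parameter-to-observable map

Divide $V=[0,1]^P$ into $n=N^P$ equal cubes with centers $x_k$, $k\in\Lambda=\{1,\dots,N\}^P$. Divide $\Omega_{in}=[0,1]^Q$ into $m$ equal cubes with centers $y_i$. Given a kernel $f$ on $V\times\Omega_{in}$, put $F(k,i)=f(x_k,y_i)/m$ and $f_x=f(x,\cdot)\in L^2(\Omega_{in})$. The number of sensors is $n_0$.

Throughout, $f$ is continuous, the *row* $f_x$ is nonzero for almost every $x$, and
$$n/m\to\alpha\in(0,\infty),\qquad n_0/n\to r\in(0,1)\qquad(N\to\infty).$$
Vectors on $\Lambda$ are extended by zero to $\mathbb Z^P$ and are also identified with step functions on $V$.

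### 2.2 Covariance matrices

The prior is Gaussian with covariance $\sigma^{-1}I$. The noise is Gaussian with covariance $\Gamma(k,l)=c(k-l)$, where $c:\mathbb Z^P\to\mathbb R$ is even, finitely supported, and independent of $N$. We assume that its spectral density
$$S(\xi)=\hat c(\xi)=\sum_k c(k)e^{-2\pi i k\cdot\xi}$$
is positive, and we split off the largest independent component:
$$\kappa=\min S>0,\qquad q=c-\kappa\delta_0,\qquad \beta=\sum_kq(k)=S(0)-\kappa\ge0 .$$
Thus $\hat q\ge0$. The case treated in [17] is $q=0$.

### 2.3 Design problems

Sensors on $A\subset\Lambda$ give the posterior precision $\sigma I+F_A^T(\Gamma_{AA})^{-1}F_A$. The weighting $W^{1/2}\Gamma^{-1}W^{1/2}$ in [17, §2.2] produces $(\Gamma^{-1})_{AA}$ instead, so it is not exact for correlated errors; see [2,10].

Let $B$ denote convolution with $q$. For $w\in[0,1]^{\mathbb Z^P}$ and $W=\operatorname{diag}(w)$, define
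$$H(w)=W^{1/2}\big(\kappa I+W^{1/2}BW^{1/2}\big)^{-1}W^{1/2}.$$
For $w=1_A$ this is $(\Gamma_{AA})^{-1}$ padded with zeros. For positive weights on $\Lambda$ it is $(\Gamma+\kappa(W^{-1}-I))^{-1}$, the matrix used in [8,10,12]. For $q=0$ it is $W/\kappa$.

Up to additive constants, the A- and D-criteria are $\phi(w)=\Psi(F^TH(w)F)$, where $\Psi(X)=\operatorname{tr}\varphi(X)$ and, respectively,
$$\varphi(t)=\frac1{\sigma+t}-\frac1\sigma\qquad\text{or}\qquad\varphi(t)=-\log(1+t/\sigma).$$
All results below hold for both. On positive semidefinite trace class operators, $\Psi$ is convex, decreasing, and Lipschitz in the trace norm, with derivative $Y\mapsto\operatorname{tr}(\varphi'(X)Y)$. Set
$$\mathrm{OPT}_N=\min\Big\{\phi(w):w\in\{0,1\}^\Lambda,\ \sum w_k=n_0\Big\},$$
$$\mathrm{REL}_N=\min\Big\{\phi(w):w\in[0,1]^\Lambda,\ \sum w_k=n_0\Big\}.$$
Every rounding procedure leaves a gap of at least $\mathrm{OPT}_N-\mathrm{REL}_N$.

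The limiting problems will involve
$$\mathcal G(a)=\alpha\int_Va(x)\,f_x\otimes f_x\,dx,\qquad\Phi(a)=\Psi(\mathcal G(a))\quad(a\ge0),$$
and the set $\Theta$ of measurable functions $\theta:V\to[0,1]$ with $\int\theta=r$.

## 3 Information carried by a sensor pattern

We first replace the correlated sensors by effective weights. We then bound the average effective weight in terms of the sensor density.

### 3.1 Effective weights

The decay estimate in the next lemma is the familiar one for inverses of band matrices [6].

**Lemma 1** *There are $C$ and $\rho<1$ such that $|H(w)_{kl}|\le C\rho^{|k-l|}$ for all $w\in[0,1]^{\mathbb Z^P}$. The effective weights $a(w)_k=\sum_lH(w)_{kl}$ commute with shifts and are continuous in $w$ for the product topology. They form the only bounded solution of*
$$\kappa a_k+w_k\,(q*a)_k=w_k,\qquad k\in\mathbb Z^P.\tag{1}$$

*Proof* Let $s=\max S$ and $X=\kappa I+W^{1/2}BW^{1/2}$. Then $\kappa I\preceq X\preceq sI$, so $X^{-1}=s^{-1}\sum_{j\ge0}(I-X/s)^j$. The $j$th power has norm at most $(1-\kappa/s)^j$ and bandwidth $O(j)$. Each of its entries is a polynomial in finitely many $\sqrt{w_l}$. This proves the decay, for both $X^{-1}$ and $H(w)$, and the continuity. Commutation with shifts is clear from the definition.

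By the decay, $X^{-1}$ also inverts $X$ on $\ell^\infty$. Multiplying $Xb=W^{1/2}\mathbf 1$ by $W^{1/2}$ shows that $a(w)=W^{1/2}b$ solves (1). Conversely, if $a$ is a bounded solution, then $b=W^{1/2}(\mathbf 1-q*a)/\kappa$ satisfies $a=W^{1/2}b$ and $Xb=W^{1/2}\mathbf 1$. □

### 3.2 Patterns and tilings

**Definition 1** A *pattern* is a shift-invariant probability measure $\mu$ on $[0,1]^{\mathbb Z^P}$. It is *binary* if it is carried by $\{0,1\}^{\mathbb Z^P}$. Its *density* is $\mathbb E\,w_0$ and its *information* is $\mathcal I(\mu)=\mathbb E\,a(w)_0$. For $t\in[0,1]$, let
$$h(t)=\max\{\mathcal I(\mu):\mu\text{ binary of density }t\},\qquad \bar h(t)=\frac{t}{\kappa+\beta t}.$$

Binary patterns form a compact convex set on which density and information are continuous and affine. Hence the maximum exists, and $h$ is concave and upper semicontinuous. It is therefore continuous on $[0,1]$.

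Patterns arise from designs $w^N$ as follows. Fix a cube $R\subset V$, and shift $w^N$ by a uniformly random $k$ with $x_k\in R$. We call any weak limit point of the resulting laws a *local limit on $R$*. It is shift invariant because the proportion of sites near $\partial R$ tends to zero.

For a bounded stationary field $u$, let $\nu_u$ be the spectral measure of its covariance, and put
$$\mathcal E(u)=\sum_kq(k)\operatorname{Cov}(u_0,u_k)=\int\hat q\,d\nu_u\ge0 .$$
Since $\operatorname{Var}(q*u)_0=\int\hat q^{\,2}d\nu_u$, we have
$$\mathcal E(u)=0\iff q*u\equiv\beta\,\mathbb Eu_0\ \text{ almost surely}.\tag{2}$$

**Lemma 2** *Every pattern of density $t$ satisfies $0\le\mathcal I(\mu)\le\bar h(t)$. The upper bound is attained if and only if $q*w\equiv\beta t$ almost surely.*

*Proof* The case $t=0$ is trivial, so let $t>0$. Write $\mathcal I=\mathcal I(\mu)$, $a=a(w)$, and $v=(\mathbf 1-q*a)/\kappa$. By (1), $a_k=w_kv_k$. Multiply $1=\kappa v_0+(q*a)_0$ by $a_0$ and take expectations:
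$$\mathcal I=\kappa\,\mathbb E[w_0v_0^2]+\beta\mathcal I^2+\mathcal E(a).$$
Because $\mathbb E[w_0v_0^2]=\mathcal I^2/t+\mathbb E[w_0(v_0-\mathcal I/t)^2]$, this becomes
$$\mathcal I\Big(1-\frac{\mathcal I}{\bar h(t)}\Big)=\mathcal E(a)+\kappa\,\mathbb E\big[w_0(v_0-\mathcal I/t)^2\big].\tag{3}$$
The right side is nonnegative, which proves both bounds.

If $\mathcal I=\bar h(t)$, both terms on the right vanish. Then $a=(\mathcal I/t)w$, so $\mathcal E(w)=0$ and (2) applies. Conversely, if $q*w\equiv\beta t$, then $w/(\kappa+\beta t)$ solves (1), and its mean is $\bar h(t)$. □

The constant configuration $w\equiv t$ attains the bound, so $\bar h$ is the relaxed counterpart of $h$. Define
$$\mathcal T=\{t\in[0,1]:h(t)=\bar h(t)\}.$$

**Lemma 3** *If $\beta=0$, then $\mathcal T=[0,1]$. If $\beta>0$, then $\mathcal T$ is finite, and $t\in\mathcal T$ if and only if some $A\subset\mathbb Z^P$ satisfies*
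$$\sum_{l\in A}q(k-l)=\beta t\qquad\text{for every }k\in\mathbb Z^P.\tag{4}$$

Equation (4) says that the translates of $q$ along $A$ tile the lattice at a constant level, with density $t$.

*Proof* If $\beta=0$, apply Lemma 2 to mixtures of the empty and full configurations. Let $\beta>0$. Lemma 2 shows that (4) is necessary. Conversely, a nonempty set of binary solutions of (4) is compact and shift invariant, so it carries a pattern. Taking expectations in (4) shows that this pattern has density $t$, and Lemma 2 gives $t\in\mathcal T$. Finally, $\beta t$ must be a subset sum of the finitely many nonzero values of $q$. □

## 4 The limit of the integrality gap

We now pass from patterns to the design criteria. We identify $\mathbb R^m$ isometrically with the step functions in $L^2(\Omega_{in})$, so that all information matrices act on one space.

### 4.1 Limits of the two problems

**Lemma 4** *Let $H^N$ be symmetric matrices on $\Lambda$ with $|H^N_{kl}|\le C\rho^{|k-l|}$, where $\rho<1$. If their row sums $a^N$ converge weak-$*$ to $a$ in $L^\infty(V)$, then $F^TH^NF\to\mathcal G(a)$ in trace norm.*

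*Proof* Let $g_k$ be the step function with values $f(x_k,y_i)$, so that $\max_k\|g_k-f_{x_k}\|\to0$. Then
$$F^TH^NF=\frac1m\sum_ka^N_k\,g_k\otimes g_k-\frac1{2m}\sum_{k,l}H^N_{kl}\,(g_k-g_l)\otimes(g_k-g_l).$$
Let $\omega$ be a bounded modulus of continuity of $f$. The last term has trace norm at most $\frac{Cn}{2m}\sum_j\rho^{|j|}\omega(|j|/N)^2$, which tends to zero. The map $x\mapsto f_x\otimes f_x$ is continuous in trace norm, hence a uniform limit of step functions. The first term therefore tends to $\mathcal G(a)$. □

**Theorem 1** *We have*
$$\lim_{N\to\infty}\mathrm{OPT}_N=\min_{\theta\in\Theta}\Phi(h\circ\theta),\qquad\lim_{N\to\infty}\mathrm{REL}_N=\min_{\theta\in\Theta}\Phi(\bar h\circ\theta),$$
*and both minima are attained.*

*Proof* We treat the integer problem. The relaxed problem is handled identically, with all patterns in place of binary ones and $\bar h$ in place of $h$.

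*Lower bound.* Take optimal designs $w^N$ along a subsequence realizing $\liminf\mathrm{OPT}_N$. Passing to a further subsequence, assume that $w^N\to\theta\in\Theta$ and $a(w^N)\to a$ weak-$*$. A local limit on a cube $R$ is binary, and its density and information are the averages of $\theta$ and $a$ over $R$. Thus
$$0\le\frac1{|R|}\int_Ra\le h\Big(\frac1{|R|}\int_R\theta\Big).$$
Lebesgue differentiation gives $0\le a\le h\circ\theta$ almost everywhere. By Lemma 4 and monotonicity,
$$\liminf\mathrm{OPT}_N=\Phi(a)\ge\Phi(h\circ\theta).\tag{5}$$

*Upper bound.* Fix any $\theta\in\Theta$. As in the two-level decomposition of [17, §A.1], divide $\Lambda$ into blocks of side $\lfloor\sqrt N\rfloor$, leaving the remaining $o(n)$ sites empty. Let $t_j$ be the average of $\theta$ over block $j$. The step function with values $t_j$ tends to $\theta$ in $L^1$. Fill the blocks independently, using on block $j$ a sample from a pattern that attains $h(t_j)$.

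Given $\delta>0$, Lemma 1 and compactness show that $a(w)_0$ is uniformly within $\delta$ of a function of the coordinates in a fixed finite window. For all but $o(n)$ sites, the translated window lies in one block. Let $g$ be continuous on $V$. Up to an error $O(\delta)+o(1)$, the quantity $\int g\,a(w^N)$ is a sum of $O(N^{P/2})$ independent terms of size $O(N^{-P/2})$. This sum has mean $\int g\,(h\circ\theta)+O(\delta)+o(1)$ and variance tending to zero. Hence $\int g\,a(w^N)\to\int g\,(h\circ\theta)$ in probability. Likewise $\int w^N\to r$ in probability.

Using a countable dense family of functions $g$, choose realizations with $a(w^N)\to h\circ\theta$ weak-$*$ and $\int w^N\to r$. Changing $o(n)$ entries makes the budget exactly $n_0$. By the window approximation, this changes $a(w^N)$ by $o(1)$ in $L^1$. Lemma 4 gives $\limsup\mathrm{OPT}_N\le\Phi(h\circ\theta)$. Together with (5), this proves convergence and attainment. □

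### 4.2 When the gap vanishes

By Theorem 1, the limit $\Delta=\lim(\mathrm{OPT}_N-\mathrm{REL}_N)$ exists.

**Theorem 2** *If $S(0)=\min S$, then $\Delta=0$. If $S(0)>\min S$, then $\Delta=0$ if and only if both of the following hold:*

*(a) the function $x\mapsto\langle f_x,\varphi'(\mathcal G(\bar h(r)))f_x\rangle$ is constant on $V$, or equivalently, $\theta\equiv r$ minimizes $\Phi(\bar h\circ\theta)$;*

*(b) the tiling equation (4) has a solution with $t=r$.*

*In particular, when $S(0)>\min S$, we have $\Delta>0$ for every $r$ outside the finite set $\mathcal T$, which does not depend on the kernel.*

The idea is that a zero gap requires a tiling at almost every local sensor density. The optimal density is continuous, so it cannot move between the finitely many tiling densities.

*Proof* If $\beta=0$, then $h=\bar h$ by Lemma 3. Assume $\beta>0$. Let $\theta^*$ minimize $\Phi(\bar h\circ\theta)$, and put
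$$\psi(x)=-\alpha\,\langle f_x,\varphi'(\mathcal G(\bar h\circ\theta^*))f_x\rangle .$$
This function is continuous and positive almost everywhere.

First-order optimality says that $\theta^*$ maximizes the linear functional $\theta\mapsto\int\psi\,\bar h'(\theta^*)\,\theta$ on $\Theta$. Hence there is a $\lambda$ such that, almost everywhere, $\psi\bar h'(\theta^*)\le\lambda$ on $\{\theta^*<1\}$ and $\psi\bar h'(\theta^*)\ge\lambda$ on $\{\theta^*>0\}$. Since $r<1$, we have $\lambda>0$. Thus $\theta^*(x)$ is the unique maximizer on $[0,1]$ of $L_x(t)=\psi(x)\bar h(t)-\lambda t$, namely
$$\theta^*(x)=\min\Big\{1,\max\Big\{0,\ \frac{\sqrt{\kappa\psi(x)/\lambda}-\kappa}{\beta}\Big\}\Big\}.\tag{6}$$
In particular, $\theta^*$ may be taken continuous.

Let $\theta$ minimize $\Phi(h\circ\theta)$. Convexity of $\Psi$ gives $\Delta\ge\int\psi\,(\bar h(\theta^*)-h(\theta))$. Since $\int\theta=\int\theta^*$, this reads
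$$\Delta\ge\int_V\big[L_x(\theta^*(x))-L_x(\theta(x))\big]dx+\int_V\psi(x)\,(\bar h-h)(\theta(x))\,dx .\tag{7}$$
Both integrands are nonnegative. If $\Delta=0$, then $\theta^*(x)=\theta(x)\in\mathcal T$ almost everywhere. As $\mathcal T$ is finite, $\theta^*$ is continuous, and $V$ is connected, $\theta^*$ is constant. Hence $\theta^*\equiv r\in\mathcal T$, which is (b), and the uniform density is optimal.

If the uniform density is optimal, then (6) and $0<r<1$ show that $\psi$ is constant. Conversely, if the function in (a) is constant, convexity and Jensen's inequality give, for some $\gamma>0$ and all $\theta\in\Theta$,
$$\Phi(\bar h\circ\theta)-\Phi(\bar h(r))\ge\gamma\int(\bar h(r)-\bar h\circ\theta)\ge0 .$$
So the two forms of (a) are equivalent. Under (a) and (b), the uniform density gives the relaxed minimum in both problems, and $\Delta=0$. □

### 4.3 A lower bound for weak correlation

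Scaling $q$ by a positive number does not change $\mathcal T$. We can therefore ask how fast the gap opens as correlation is introduced.

**Theorem 3** *Let $q_1$ be even and finitely supported, with $\min\hat q_1=0<\hat q_1(0)$, and let $r$ not be a tiling density of $q_1$. Suppose that $f$ is Lipschitz and $f_x\ne0$ for every $x$. There are $\gamma,\epsilon_0>0$ such that the covariance $c=\kappa\delta_0+\epsilon q_1$ gives*
$$\Delta\ge\gamma\epsilon^2\qquad\text{for all }0<\epsilon\le\epsilon_0,\ \ \tfrac12\le\kappa\le1 .$$
*For $f(x,y)=\sqrt{1+x_1}$ and $\kappa=1$, we also have $\Delta=O(\epsilon^2)$.*

*Proof* Below, $\gamma$ and $C$ denote positive constants independent of $\epsilon$ and $\kappa$. Choose $\eta>0$ such that $J=[r-2\eta,r+2\eta]$ lies in $(0,1)\setminus\mathcal T$.

Let $\mathcal E_1$ be the form $\mathcal E$ for $q_1$. By (2) and compactness, $\mathcal E_1(w)\ge\gamma$ for all binary patterns with density in $J$. Equation (1) gives $a(w)=w/\kappa+O(\epsilon)$ uniformly, so $\mathcal E(a)=\epsilon\mathcal E_1(a)\ge\gamma\epsilon$ for small $\epsilon$. The left side of (3) is at most $\bar h(t)-\mathcal I$. Therefore
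$$\bar h-h\ge\gamma\epsilon\quad\text{on }J.\tag{8}$$

The operators $\mathcal G(\bar h\circ\theta^*)$ are uniformly bounded. Hence $\psi\ge\gamma$, and $\psi$ has Lipschitz constant at most $C$. It follows that $L_x''\le-\gamma\epsilon$.

Let $U=\{x:|\theta^*(x)-r|<\eta\}$. At $x\in U$, either $\theta(x)\in J$ and (8) applies, or $|\theta(x)-\theta^*(x)|\ge\eta$ and strong concavity applies. Thus (7) gives
$$\Delta\ge\gamma\epsilon\,|U|.$$

It remains to show that $|U|\ge\gamma\epsilon$, and we may assume $|U|\le1/4$. Let $m_+$ and $m_-$ be the measures of $\{\theta^*\ge r+\eta\}$ and $\{\theta^*\le r-\eta\}$. From $\int\theta^*=r$ we get $\eta m_\mp\le m_\pm+\eta|U|$, and hence $m_\pm\ge\eta/4$.

Since $\lambda\ge\psi\bar h'(\theta^*)\ge\gamma$ on a set of positive measure, (6) shows that $\theta^*$ has Lipschitz constant at most $C/\epsilon$. Let $g$ be $\theta^*-r$ truncated to $[-\eta,\eta]$. The $L^1$ Poincaré inequality yields
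$$\frac{\eta^2}{2}\le\Big\|g-\int g\Big\|_1\le C\|\nabla g\|_1\le\frac{C|U|}{\epsilon}.$$
This proves the lower bound.

For the stated kernel, $\Phi(a)=\varphi(\alpha\int(1+x_1)a)$, and $\psi$ is proportional to $1+x_1$. By (6), $\theta^*$ is fractional only on a slab of width $O(\epsilon)$. Also $\bar h(t)\le t\bar h(1)+\beta t(1-t)$, with $\beta=O(\epsilon)$. Taking $\theta=1_{\{x_1>1-r\}}$, we obtain
$$\int(1+x_1)\bar h(\theta^*)\le\bar h(1)\int(1+x_1)\theta^*+O(\epsilon^2)\le\int(1+x_1)h(\theta)+O(\epsilon^2),$$
because $h(1)=\bar h(1)$. Hence $\Delta=O(\epsilon^2)$. □

### 4.4 Sum-up rounding requires independence

SUR scans the sites in order and keeps every partial sum of $w-z$ in $(-\frac12,\frac12]$, where $z$ is its binary output. We use the line-by-line order of [17, §3.2], which is lexicographic when $N$ is a perfect square.

The proofs of [17, Theorems 3 and 4] show that $\phi(z^N)-\phi(w^N)\to0$ for any feasible weights $w^N$. This property fails for every correlated noise in our class, even when $\Delta=0$. It suffices to consider $f\equiv1$, for which
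$$\phi(w)=\varphi\Big(\frac1m\sum_ka(w)_k\Big),\qquad\mathrm{OPT}_N\to\varphi(\alpha h(r)),\qquad\mathrm{REL}_N\to\varphi(\alpha\bar h(r)).\tag{9}$$
The limits follow from Theorem 1 and Jensen's inequality.

**Theorem 4** *Let $f\equiv1$, $n_0=\lfloor rn\rfloor$, and $w^N\equiv n_0/n$ on $\Lambda$. Let $z^N$ be the line-by-line SUR of $w^N$. Then $\phi(w^N)-\mathrm{REL}_N\to0$. However, $\phi(z^N)-\phi(w^N)\to0$ for every $r\in(0,1)$ if and only if $q=0$.*

*Proof* The local limit of $w^N$ is the constant configuration $r$, so the first claim follows from (9). If $q=0$, then $\phi(z^N)=\phi(w^N)$.

Suppose $q\ne0$. Choose $\xi$ with $\hat q(\xi)\neq0$ and with $r:=\xi_1\in(0,1)$ irrational. Put $r_N=n_0/n$ and $\xi^N=r_N(1,N,\dots,N^{P-1})$. Since $|r_N-r|\le N^{-P}$, Weyl's equidistribution theorem for polynomials [11] gives a sequence of perfect squares $N$ along which $\xi^N\to\xi$ modulo $\mathbb Z^P$. We work along this sequence.

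The site in position $j+1$ receives a sensor exactly when $r_Nj$ lies in the arc $(\frac12-r_N,\frac12]$ modulo 1. If this site is $k$, then $r_Nj=k\cdot\xi^N+\text{const}$. The points $r_Nj$, $0\le j<n$, become equidistributed, as summing geometric series shows. Consequently
$$\Big|\frac1n\sum_kz^N_ke^{-2\pi ik\cdot\xi^N}\Big|\to\frac{\sin\pi r}{\pi}>0 .$$

If $\phi(z^N)-\phi(w^N)\to0$, every local limit of $z^N$ on $V$ has density $r$ and information $\bar h(r)$. Lemma 2 then gives $\frac1n\sum_{k\in\Lambda}|(q*z^N)_k-\beta r|\to0$. Taking the Fourier coefficient at $\xi^N$ yields $\hat q(\xi)\sin\pi r=0$, a contradiction. □

## 5 Examples

Two of our examples use the following observation. Let $\mathcal D\subset\mathbb Z^P\setminus\{0\}$ be finite and symmetric. Call a set *$\mathcal D$-free* if no two of its points differ by an element of $\mathcal D$.

**Lemma 5** *Let $c=\delta_0+\epsilon1_{\mathcal D}$ with $0<\epsilon<1/|\mathcal D|$. A binary pattern of density $t$ has information at most $t$, with equality if and only if its sensor set is almost surely $\mathcal D$-free.*

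*Proof* For a sensor set $A$, (1) says that $a=0$ off $A$ and $a_k=1-\epsilon\sum_{v\in\mathcal D}a_{k+v}$ on $A$. The right side defines a contraction of $[0,1]^A$. Thus $0<1-\epsilon|\mathcal D|\le a_k\le1$ on $A$, and $a_k=1$ exactly when $k+\mathcal D$ misses $A$. □

### 5.1 Gravity surveying with nearest-neighbor correlation

Let $\mathcal D=\{\pm e_1,\dots,\pm e_P\}$ in Lemma 5. Then $\kappa=1-2P\epsilon$, $q=\epsilon(2P\delta_0+1_{\mathcal D})$, and $\beta=4P\epsilon$. The left side of (4) is at least $2P\epsilon$ on $A$ and at most $2P\epsilon$ off $A$. Hence $\mathcal T=\{0,\frac12,1\}$, the middle value being attained by the checkerboard.

The gravity experiment in [17, §5] has $P=2$, $r=0.1$, and a smooth positive kernel. By Theorem 2, every nearest-neighbor correlation $\epsilon\in(0,\frac14)$ gives it a positive limiting gap. By Theorem 3, that gap is at least $\gamma\epsilon^2$ for small $\epsilon$.

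For $f\equiv1$ and $r\le\frac12$ the gap is explicit. Mixing checkerboards with the empty configuration gives $h(r)=r$, so
$$\Delta=\varphi(\alpha r)-\varphi\Big(\frac{\alpha r}{1-2P\epsilon(1-2r)}\Big).$$
At $P=2$ and $r=\epsilon=0.1$, the relaxed information exceeds the best attainable information by about 47%.

### 5.2 Moving averages and undecidability

Let $T\subset\mathbb Z^P$ be finite with $|T|\ge2$. Suppose the error at site $k$ is $\zeta_k+\sum_{l\in T}\zeta'_{k+l}$, where $\zeta$ and $\zeta'$ are independent standard white noises. Its covariance is $c_T=\delta_0+1_T*1_{-T}$.

We use two results on tilings.

- Greenfeld and Tao [7, Corollary 1.10] give an algorithm with the following input and output. The input is a finitely supported $p:\mathbb Z^2\to\mathbb Z$ and a periodic $g:\mathbb Z^2\to\mathbb Z$. The algorithm decides whether $p*1_A=g$ for some $A\subset\mathbb Z^2$.
- Demaine and Langerman [5, Theorem 1.1] prove that, for every fixed $P\ge3$, it is undecidable whether a finite set tiles $\mathbb Z^P$ by translations.

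**Corollary 1** *Let $f\equiv1$.*

*(i) Let $c=c_T$ and $r=1/|T|$, and suppose that $\widehat{1_T}$ has a zero. Then $\Delta=0$ if and only if $T$ tiles $\mathbb Z^P$ by translations.*

*(ii) Given rational $c$ and $r$, the question whether $\Delta=0$ is decidable for $P\le2$ and undecidable for each fixed $P\ge3$.*

*Proof* Condition (a) of Theorem 2 is automatic. In (i), we have $\kappa=1$ and $\mathcal E(z)=\operatorname{Var}(1_T*z)_0$. By Lemma 2 and (2), $r\in\mathcal T$ exactly when a binary pattern of density $r$ satisfies $1_T*z\equiv1$. Every nonempty set of all tilings by $T$ carries such a pattern, which proves (i).

For (ii), note that $\kappa$ is an algebraic number computable by quantifier elimination over the reals [16]. Let $P\le2$. If $\beta=0$, the answer is yes. Otherwise we must decide whether
$$c*1_A-rS(0)=\kappa(1_A-r)$$
is solvable. This is impossible for irrational $\kappa$. For rational $\kappa$, clear denominators and apply [7], embedding $\mathbb Z$ in $\mathbb Z^2$ if $P=1$.

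Let $P\ge3$. If $T$ tiles, the pattern above satisfies $\int|\widehat{1_T}|^2d\nu_z=0$ with $\nu_z\neq0$, so $\widehat{1_T}$ has a zero. Whether it has a zero is decidable by [16]. By (i), an algorithm for $\Delta=0$ would therefore decide tiling, contrary to [5]. □

For example, take $P=1$ and $r=\frac14$. The gap vanishes for $T=\{0,1,4,5\}$, which tiles along $\{0,2\}+8\mathbb Z$. It is positive for $T=\{0,1,3,4\}$, whose hole at 2 cannot be filled. Both Fourier transforms vanish at $\frac12$.

### 5.3 Aperiodic optimal designs in the plane

Our last example concerns the integer problem alone. A *Wang tile set* is a finite set of labels with two relations $\mathcal R_1,\mathcal R_2$. A *Wang tiling* is a labeling $\tau$ of $\mathbb Z^2$ with $(\tau(j),\tau(j+e_i))\in\mathcal R_i$ for all $j$ and $i$. Existence of a Wang tiling is undecidable [3]. Some tile sets are *aperiodic*: they admit tilings, but none with a nonzero period [3,14].

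**Theorem 5** *Let $P=2$ and $f\equiv1$. From any Wang tile set one can compute a finite symmetric set $\mathcal D$ and a rational $r$ with the following properties, for $c=\delta_0+\epsilon1_{\mathcal D}$ and every $0<\epsilon<1/|\mathcal D|$.*

*(i) We have $\lim\mathrm{OPT}_N\ge\varphi(\alpha r)$, the value for independent unit noise, with equality if and only if a Wang tiling exists. Hence equality is undecidable.*

*(ii) Suppose the tile set is aperiodic and $z^N$ are feasible binary designs with $\phi(z^N)-\mathrm{OPT}_N\to0$. In every local limit of $z^N$ on $V$, the sensor set almost surely has no nonzero period.*

*(iii) Suppose a Wang tiling exists, and let $w^N$ be any feasible weights converging in $L^1(V)$. Their line-by-line SUR $z^N$ satisfies $\liminf(\phi(z^N)-\mathrm{OPT}_N)>0$.*

We encode labels as small displacements of sensors from a square lattice. A stationary covariance sees only differences of positions, and the following lemma recovers the labels from those differences.

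**Lemma 6** *Let $\Sigma=\{4,4^2,\dots,4^{b_0}\}$. If $Y\subset\mathbb Z$ has at least three elements and $Y-Y\subset\Sigma-\Sigma$, then $Y\subset u\pm\Sigma$ for exactly one choice of the integer $u$ and the sign.*

*Proof* Powers of 4 satisfy no nontrivial integer relation with coefficients of absolute value at most 3. Translate so that $0\in Y$. Each other element of $Y$ is uniquely $4^{b'}-4^b$, which we regard as an arrow $b\to b'$. Comparing coefficients shows that two arrows differ by an element of $\Sigma-\Sigma$ only if they share a tail or a head.

The bipartite graph of tails and heads has no triangle. Hence all the arrows share a tail $b$, or all share a head $b'$. These cases say that $Y\subset-4^b+\Sigma$ and $Y\subset4^{b'}-\Sigma$, respectively. Since $0\in Y$, every inclusion $Y\subset u\pm\Sigma$ has one of these forms. Two distinct arrows cannot share both ends, so the choice is unique. □

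*Proof of Theorem 5* Attach to each label a counter in $(\mathbb Z/4)^2$ that must increase by $e_i$ in direction $i$. This preserves tileability and aperiodicity, and it makes the labels in every $4\times4$ square distinct. Number the labels $1,\dots,b_0$, and set
$$K=4^{b_0},\qquad M=10K,\qquad r=M^{-2}.$$
For $e\in\mathbb Z^2$ with $0<|e|_\infty\le3$, define
$$\Sigma_{\pm e_i}=\pm\{4^{b'}-4^b:(b,b')\in\mathcal R_i\},\qquad\Sigma_e=(\Sigma-\Sigma)\setminus\{0\}\ \text{ for all other }e .$$
All elements of these sets are nonzero and have absolute value less than $K$. Let $\mathcal D$ consist of the nonzero $v$ with $|v|_\infty\le3M+6K$ that are not of the form
$$Me+(s,0),\qquad 0<|e|_\infty\le3,\quad s\in\Sigma_e.\tag{10}$$

If $\tau$ is a Wang tiling, the set $\{Mj+(4^{\tau(j)},0):j\in\mathbb Z^2\}$ is $\mathcal D$-free, since $4M-K>3M+6K$. Averaging its translates gives a $\mathcal D$-free pattern of density $r$.

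Conversely, let $A$ be a stationary random $\mathcal D$-free set of density $r$. We show that it almost surely encodes a Wang tiling.

*Runs.* Consider a strip of $M$ consecutive rows. By (10), two points of $A$ in the strip at horizontal distance at most $3M/2$ lie in one row, at a distance within $K$ of $M$. Order the points of the strip horizontally, and break the sequence into *runs* at gaps exceeding $3M/2$.

Write the horizontal coordinates in a run as $Mi+o_i$. By (10), any four consecutive offsets $o_i$ are distinct and have differences in $\Sigma-\Sigma$. Successive groups of four overlap in three offsets. By Lemma 6, all offsets of the run therefore lie in one set $u\pm\Sigma$; for shorter runs this is immediate. Thus $\ell$ consecutive points of a run span at least $(\ell-1)M-K$.

*Rows.* Let $X_L$ count the points of the strip with horizontal coordinate in $[0,L)$. Let $Y_L$ count those that are the right end of a run. At least $Y_L-1$ gaps between these $X_L$ points exceed $M+5K$. Adding spans and gaps gives
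$$MX_L+4KY_L\le L+M+5K.\tag{11}$$
Now $\mathbb EX_L=L/M$, so $\mathbb EY_L$ is bounded. By stationarity it is proportional to $L$, and hence it is zero.

Inequality (11) also gives $X_L\le L/M+2$, so $\Pr(X_L=0)\to0$. The strip is therefore almost surely nonempty, and by stationarity its points are unbounded in both directions. It consists of a single two-sided infinite run. This holds for every strip, so the occupied rows are exactly $M$ apart.

*Labels.* For each point of $A$, the next occupied row has a point within horizontal distance $(M+K)/2$. By (10) this distance is less than $K$, and the point is unique. Call it the upper neighbor.

Moving to the upper neighbor commutes with moving to the right neighbor, because the two results lie in one row and are less than $4K$ apart. We may thus index the points of $A$ as
$$p_j=Mj+(o_j,\text{const}),\qquad j\in\mathbb Z^2,\qquad |o_{j+e_i}-o_j|<K .$$
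For $0<|e|_\infty\le3$ we have $|o_{j+e}-o_j|<6K$, so (10) forces $o_{j+e}-o_j\in\Sigma_e$. Apply Lemma 6 to overlapping $4\times4$ squares. It gives $o_j=u\pm4^{\tau(j)}$ with one $u$ and one sign for all $j$. By the definition of $\Sigma_{e_i}$, either $\tau$ or $j\mapsto\tau(-j)$ is a Wang tiling.

*Conclusion.* By Lemma 5, $h(r)\le r$, with equality exactly when a Wang tiling exists. With (9), this proves (i).

In (ii), a local limit has density $r$ and information $r$. It is therefore $\mathcal D$-free and has the structure just described. A nonzero period of $A$ would shift the indices $j$ by a fixed $e\ne0$ and make $o_{j+e}-o_j$ constant. The offsets are bounded, so this constant is zero. Then $\tau$ has period $e$, a contradiction.

For (iii), fix a length $L$. All but $o(n)$ row segments of length $L$ are scanned consecutively, and on these the sums of $z^N$ and $w^N$ differ by at most 1. Convergence in $L^1$ gives $\frac1n\sum_k|w^N_{k+e_2}-w^N_k|\to0$. Hence, in every local limit of $z^N$, vertically adjacent segments of any length have sensor counts differing by at most 2.

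In a pattern attaining $h(r)=r$, however, every occupied row has infinitely many sensors and lies next to an empty row. So no subsequence of $z^N$ is asymptotically optimal. □

## 6 Conclusions

Within stationary noise of finite range and positive spectral density, we have determined how far the vanishing-gap theorem of [17] extends. The gap of the virtual noise relaxation vanishes for all admissible kernels and sensor fractions exactly when $S(0)=\min S$. The approximation property of line-by-line SUR holds in that generality only for independent errors. When $S(0)>\min S$, a zero gap requires a lattice tiling, and from dimension three on no algorithm can recognize the exceptional cases.

The results have three limitations. We do not treat a fixed physical correlation length or correlations of infinite range; finite range is what makes $\mathcal T$ finite in Lemma 3. Theorems 2 and 3 concern the virtual noise relaxation and, for their lower bounds, the variants in Appendix A, so stronger relaxations may do better. Finally, the block construction in Theorem 1 is asymptotically optimal for every noise considered here, but it needs patterns attaining $h$, and we give no efficient way to find them.

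## A Other diagonal splittings

One may replace $\kappa I$ by a positive diagonal matrix $D^N\preceq\Gamma$, such as $\lambda_{\min}(\Gamma)I$, and may optimize that matrix for each instance. Let $\mathrm{REL}^D_N$ be the infimum of the criterion over positive feasible weights, with $H(w)$ replaced by $(\Gamma+D^N(W^{-1}-I))^{-1}$.

**Theorem 6** *For every such sequence $D^N$, we have $\liminf(\mathrm{OPT}_N-\mathrm{REL}^D_N)\ge\Delta$.*

*Proof* The entries of $D^N$ lie in $(0,c(0)]$. Pass to a subsequence realizing $\limsup\mathrm{REL}^D_N$ along which they converge weak-$*$ to a function $d$. Choose $\xi$ with $S(\xi)=\kappa$. Testing $D^N\preceq\Gamma$ on $e^{2\pi ik\cdot\xi}$, restricted to the sites of any cube, shows that $d\le\kappa$ almost everywhere.

Let $\theta\in\Theta$ be continuous with values in $(0,1)$. Choose feasible weights with $w_k=\theta(x_k)+o(1)$ uniformly. Put $X=\Gamma+D^N(W^{-1}-I)$ and $Y=\operatorname{diag}(\bar h(w_k))$. Expanding $(X^{-1}-Y)X(X^{-1}-Y)\succeq0$ gives $X^{-1}\succeq2Y-YXY$.

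The matrices on the right are banded and uniformly bounded. Their row sums converge weak-$*$ to
$$2\bar h(\theta)-\bar h(\theta)^2\big(\kappa+\beta+d\,(1/\theta-1)\big)\ \ge\ 2\bar h(\theta)-\bar h(\theta)^2(\beta+\kappa/\theta)=\bar h(\theta).$$
By Lemma 4, $F^TX^{-1}F+E_N\succeq\mathcal G(\bar h\circ\theta)$ for some $E_N\succeq0$ with $\operatorname{tr}E_N\to0$. Hence $\limsup\mathrm{REL}^D_N\le\Phi(\bar h\circ\theta)$. Such functions $\theta$ are dense in $\Theta$ for the $L^1$ norm, and Theorem 1 completes the proof. □
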